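# MASS-INDEPENDENT STABILITY OF LAPLACIAN EIGENSPACES ACROSS SCALES VIA A MONOTONE POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how a kernel random walk Laplacian responds when a weighted data set is collapsed onto a subset and viewed at a new resolution. Known relative bounds require regularity of the masses. Ours hold for arbitrary masses, with constants governed by the kernel and a packing number of the metric space. Outside a small set of resolutions fixed in advance, every perturbation of relative size $\epsilon$ changes an eigenvalue by a relative amount $O(\epsilon)$ and a spectral projector by $O(\sqrt\epsilon)$. Only relative spectral gaps enter, and small eigenvalues cost only a logarithm. Along a whole tower of collapses, the squared rotations of a separated eigenspace have a sum bounded independently of the number of levels. Examples show that the exceptional set, the logarithm and the square root are all necessary. These results correct and strengthen the stability theorem of Mike and Perea for eigenvector cascading. When neighborhoods overlap well, we also remove the exceptional set and obtain a linear rate for projectors.

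**Keywords** Multiscale graphs · Graph collapse · Laplacian eigenvectors · Spectral stability · Packing numbers.

## 1 Introduction

Spectral methods describe a data set through a graph, and building that graph requires choosing both its vertices and its resolution. Features of the Laplacian eigenvectors are credible when they survive small changes in these choices. This is hardest to guarantee for the data on which multiscale methods are most useful: data with very uneven density, pieces of different dimension, or narrow bottlenecks. For such data the spectrum can jump at an individual scale. We show that a single monotone quantity controls all of these changes, so that instability is confined to a small set of scales however the mass is distributed.

### 1.1 Prior Work

Mike and Perea [12] introduced eigenvector cascading, which carries Laplacian eigenvectors from coarse graphs to fine ones. Their main result [12, Thm. 1] compares the random walk matrix $M$ of a data set at resolution $r_1$ with the matrix $M'$ at resolution $r_0>r_1$, after each point is collapsed to a parent within distance $h$. It asserts that
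$$
\max_{a,b}|M'(a,b)-M(a,b)|\le \frac{2\,\mathrm{Lip}(K)}{K(R/R_0)}\,\epsilon,\qquad \epsilon=\frac{r_0-r_1}{r_0}+\frac h{r_0}. \tag{1}
$$
Here $K$ is the kernel, $R$ is the largest nearest neighbor distance, and $R<R_0\le r_1$. The degree estimate behind (1) omits the mass of a neighbor, and the constant must in fact grow like the reciprocal of the smallest mass (Ex. 1). Moreover, an absolute bound says little about small eigenvalues, which are the ones used in practice.

Relative bounds are known under assumptions on the measure. Burago, Ivanov and Kurylev [4] treat the indicator kernel, assuming control of the volumes of spherical layers and ball intersections. Divol [6] treats continuous kernels under coarse doubling and Poincaré conditions. For the unnormalized Laplacian of a manifold sample with bounded noise, Ageev and Aizenbud [1] obtain the rates $O(\epsilon)$ for eigenvalues and $O(\sqrt\epsilon)$ for projectors, without claiming that the square root is sharp. Following [8], they bracket the perturbed graph between two unperturbed ones, as we shall.

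Monotonicity and interleaving of eigenvalues are known for persistent Laplacians with fixed simplex weights [11]. In the random walk Laplacian the degrees also vary, and adding edges can lower an eigenvalue [7]. Our main task is to control this effect with no pointwise control on how the degrees change.

### 1.2 Our Contribution

We work in the setting of [12] and add no hypothesis on the masses. Theorem 1 shows that an estimate of the form (1) holds for whole rows on average, and that the fine and coarse spectra interleave at every scale. For $r_1$ outside a $\delta$-fraction of any dyadic range, and simultaneously for all collapses and all $r_0\ge r_1$, it gives
$$
\Big|\log\frac{\lambda_k'+\tau}{\lambda_k+\tau}\Big|\lesssim\frac{\kappa+\log(1/\tau)}{\delta}\,\epsilon,\qquad
\|\Pi_k'-\Pi_k\|_F^2\lesssim\frac{k}{\gamma_k}\cdot\frac{\kappa+\log(1/\tau)}{\delta}\,\epsilon .
$$
Here $\tau$ is the smallest eigenvalue size of interest, $\Pi_k$ projects onto the first $k$ eigenvectors, and $\gamma_k$ is a relative gap. The constant $\kappa$ does not depend on the masses. Thus the rates found in [1] for manifold samples hold, at most scales and up to the logarithm, for the random walk Laplacian of every weighted data set.

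Theorem 2 and Corollary 1 bound the distortion accumulated along an entire cascade. Proposition 3.6 makes $\kappa$ logarithmic in the packing number for suitable kernels. Theorem 3 gives a linear projector rate at every scale satisfying one ball intersection condition. Sharpness is treated in Section 4.

## 2 Multiscale Graphs from Data: A metric perspective

### 2.1 Levels and Towers

Throughout, $X$ is a finite subset of a metric space $(\mathbb X,d)$ with $|X|\ge2$. It carries masses $m>0$ summing to $1$, and $0\le m_0\le\min m$ is a debiasing parameter. We fix a cone-class base function as in [12]: $K:[0,\infty)\to[0,1]$ is nonincreasing and $L$-Lipschitz, positive on $[0,1)$, and satisfies $K(0)=1$ and $K(1)=0$. For symmetric matrices we write $Q[f]=f^TQf$, and $Q\preceq Q'$ means $Q[f]\le Q'[f]$ for all $f$.

**Definition 2.1.** A *level* is a pair $G=(p,r)$ consisting of a map $p:X\to\mathbb X$ and a resolution $r>0$. Its kernel and similarity matrix are
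$$
K_G(a,b)=K\big(d(pa,pb)/r\big),\qquad W_G(a,b)=m(a)m(b)K_G(a,b)-m_0m(a)\mathbf 1_{a=b}.
$$
The diagonal matrix $D_G$ holds the row sums of $W_G$, which we require to be positive. We set $M_G=D_G^{-1}W_G$ and $E_G=D_G-W_G$. The level $(\mathrm{id},r)$ is written simply as $r$.

Note that $E_G[f]=\frac12\sum_{a,b}W_G(a,b)(f(a)-f(b))^2$. Let $\mu_1(G)\le\mu_2(G)\le\cdots$ be the eigenvalues of the random walk Laplacian $I-M_G$, and put $\lambda_j(G)=\min\{\mu_j(G),1\}$. Let $\Pi_k(G)$ be the orthogonal projector onto the first $k$ eigenvectors of the similar matrix $I-D_G^{-1/2}W_GD_G^{-1/2}$, with ties broken arbitrarily.

**Remark 1.** If $p$ is a parent map onto $X'\subset X$, then $W_G$ is the re-expanded collapse of [12]. On functions constant on the fibers of $p$, the matrix $M_G$ acts as the collapsed walk. On functions with zero $m$-mean on every fiber, it acts as multiplication by $-m_0m(a)/D_G(a,a)\le0$. So the eigenpairs with eigenvalue below $1$ are exactly those of the collapsed graph (cf. [12, Lemma 3.13]). General maps $p$ also model bounded noise.

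Debiasing forces a lower limit on the resolution. Write $d_\infty(p,q)=\max_a d(pa,qa)$.

**Definition 2.2.** If $m_0=0$, put $R_0=0$ and $\beta=1$, and call every level *admissible*. If $m_0>0$, fix $R_0>R=\max_a\min_{b\ne a}d(a,b)$, put $\beta=1+1/K(\max\{R/R_0,1/2\})$, and call $(p,r)$ *admissible* when $r\ge R_0+4d_\infty(p,\mathrm{id})$.

**Definition 2.3.** Admissible levels $G=(p,r)$ and $H=(q,s)$ form a *step*, written $G\to H$, if
$$
r+4d_\infty(p,q)\le s\le 2r .
$$
A *tower* is a chain of steps $G_0\to\cdots\to G_n$.

### 2.2 A Packing Inequality

**Definition 2.4.** Let $N$ be the largest size, over all $x\in\mathbb X$ and $r>0$, of a subset of $B(x,3r)$ whose points are more than $r/2$ apart. We assume $N<\infty$ and set
$$
\kappa=2\beta NL/K(1/2).
$$

For collapses one may take $\mathbb X=X$, so $N\le|X|$ and finiteness is automatic. For subsets of an $n$-dimensional normed space, volume comparison gives $N\le13^n$. Since $K(1/2)\le L/2$, we have $\kappa\ge4$.

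The next lemma is of a known type. Its first inequality is a covering estimate familiar from kernel regression [5], proved here by the greedy Caro–Wei argument. Its second is a version of the 123 theorem [2, 10].

**Lemma 2.5.** Let $G=(p,r)$ be a level and $\nu:X\to[0,\infty)$. Put $\bar\nu(a)=\sum_bK_G(a,b)\nu(b)$ and $\chi(a,b)=\mathbf 1[d(pa,pb)<3r]$. Then
$$
\sum_{b:\,\nu(b)>0}\chi(a,b)\frac{\nu(b)}{\bar\nu(b)}\le\frac N{K(1/2)}\quad\text{for every }a, \tag{2}
$$
$$
\sum_{a,b}\chi(a,b)\nu(a)\nu(b)\le\frac N{K(1/2)}\sum_{a,b}K_G(a,b)\nu(a)\nu(b). \tag{3}
$$

*Proof.* Among the points contributing to (2), choose $b_1$ minimizing $\bar\nu$, and remove all $b$ with $d(pb,pb_1)\le r/2$. The removed points have $\nu$-mass at most $\bar\nu(b_1)/K(1/2)$, so they contribute at most $1/K(1/2)$. Repeat with the remaining points. The chosen points $pb_1,pb_2,\dots$ lie in $B(pa,3r)$ and are more than $r/2$ apart, so there are at most $N$ rounds.

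For (3), use $2\le\bar\nu(a)/\bar\nu(b)+\bar\nu(b)/\bar\nu(a)$ on the support of $\nu$. By symmetry, the left side is at most $\sum_a\nu(a)\bar\nu(a)\sum_b\chi(a,b)\nu(b)/\bar\nu(b)$. Now apply (2). ∎

## 3 Graph Laplacians and Cascading

### 3.1 Comparing Two Levels

We begin with two pointwise estimates. The first is essentially [12, Lemma 3.5 and Prop. 3.11].

**Lemma 3.1.** Let $G=(p,r)$ be admissible, and let $H=(q,s)$ satisfy $s\ge r$ and $d_\infty(p,q)\le h$. Put $\eta=(s-r+2h)/s$.

1. $|K_H(a,b)-K_G(a,b)|\le L\eta$, and both kernels vanish if $d(pa,pb)\ge s+2h$.
2. $m(a)\bar m(a)\le\beta D_G(a,a)$, where $\bar m(a)=\sum_bK_G(a,b)m(b)$.

*Proof.* Let $u=d(pa,pb)$ and $v=d(qa,qb)$, so that $|u-v|\le2h$. This gives the vanishing claim and $|K(v/s)-K(u/s)|\le2Lh/s$. Also $0\le K(u/s)-K(u/r)\le L(s-r)/s$. Indeed, for $u\le r$ this is the Lipschitz bound, and for $u>r$ the difference is at most $K(r/s)-K(1)$.

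For the second claim, $D_G(a,a)=m(a)(\bar m(a)-m_0)$, so we may assume $m_0>0$. Let $b$ be a nearest neighbor of $a$ and $h'=d_\infty(p,\mathrm{id})$. Then
$$
\frac{d(pa,pb)}r\le\frac{R+2h'}{R_0+4h'}\le\max\{R/R_0,1/2\}.
$$
Hence $\bar m(a)-m_0\ge m(b)K_G(a,b)\ge m_0/(\beta-1)$, which rearranges to the claim. ∎

The degrees of $G$ and $H$ may differ by an arbitrarily large factor. Nevertheless, the similarity matrices are close in the operator norm defined by $D_G$.

**Lemma 3.2.** In the setting of Lemma 3.1, assume $s+2h\le3r$. Then
$$
\big|(W_H-W_G)[f]\big|\le\tfrac12\kappa\eta\,D_G[f]\quad\text{for all }f, \tag{4}
$$
$$
\sum_am(a)\sum_b|M_H(a,b)-M_G(a,b)|\le\kappa\eta . \tag{5}
$$

*Proof.* We have $|W_H(a,b)-W_G(a,b)|\le L\eta\,m(a)m(b)\chi(a,b)$. Take $\nu=m|f|$. From $2|f(a)f(b)|\le f(a)^2+f(b)^2$ and Lemma 3.1,
$$
\sum_{a,b}K_G(a,b)\nu(a)\nu(b)\le\sum_am(a)\bar m(a)f(a)^2\le\beta D_G[f]. \tag{6}
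$$
Together with (3), this proves (4).

Next, $M_H-M_G=D_G^{-1}\big[(W_H-W_G)-(D_H-D_G)M_H\big]$ and $M_H$ is stochastic. Therefore
$$
\sum_b|M_H(a,b)-M_G(a,b)|\le\frac{2\sum_b|W_H(a,b)-W_G(a,b)|}{D_G(a,a)}\le2\beta L\eta\sum_b\frac{\chi(a,b)m(b)}{\bar m(a)}. \tag{7}
$$
Multiply by $m(a)$ and sum over $a$ first, using (2) with $\nu=m$. ∎

Across a step, the weights also increase after a rescaling.

**Proposition 3.3.** Let $G=(p,r)\to H=(q,s)$ and $A=(s/r)^\kappa$. There is $c\ge1$ such that
$$
W_G\le cW_H\ \text{ entrywise},\qquad cW_H-W_G\preceq(A-1)D_G. \tag{8}
$$

*Proof.* Put $t=(s-r)/s$ and $c=1+Lt/(2K(1/2))\le1+\kappa t/4$. With $u,v$ as above, $v\le u+(s-r)/2$. Hence $v/s\le\max\{u/r,1/2\}$ and $v/s\le u/r+t/2$. If $u\ge r/2$, then $K_G(a,b)\le K_H(a,b)$. Otherwise $K_H(a,b)\ge K(1/2)$, and so
$$
K_G(a,b)\le K_H(a,b)+Lt/2\le cK_H(a,b).
$$
The diagonals of $W_G$ and $W_H$ are equal and nonnegative, so the first claim follows.

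Lemma 3.2 applies with $h=(s-r)/4$ and $\eta=3t/2$. Since $W_G\preceq D_G$,
$$
cW_H-W_G=c(W_H-W_G)+(c-1)W_G\preceq\big(c(1+\tfrac34\kappa t)-1\big)D_G .
$$
Finally, $c(1+\frac34\kappa t)\le e^{\kappa t}\le A$. ∎

### 3.2 A Monotone Potential

**Definition 3.4.** Fix $\tau\in(0,1]$. The *potentials* and *relative gaps* of a level $G=(p,r)$ are
$$
\phi_j(G)=\log(\lambda_j(G)+\tau)+2\kappa\log r,\qquad
\gamma_k(G)=\frac{\lambda_{k+1}(G)-\lambda_k(G)}{\lambda_{k+1}(G)+\tau}.
$$

The following is our central estimate: the potentials increase along every step, and their increments dominate the motion of both eigenvalues and eigenspaces. The last part adapts a standard trace argument for principal subspaces (see [13]) to two different inner products.

**Proposition 3.5.** Let $G=(p,r)\to H=(q,s)$, and put $A=(s/r)^\kappa$ and $\Delta_j=\phi_j(H)-\phi_j(G)$. For all $j$ and all $1\le k<|X|$,
$$
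\lambda_j(G)\le A\lambda_j(H), \tag{9}
$$
$$
\Big|\log\frac{\lambda_j(H)+\tau}{\lambda_j(G)+\tau}\Big|\le\Delta_j, \tag{10}
$$
$$
\gamma_k(G)\,\|\Pi_k(H)-\Pi_k(G)\|_F^2\le4\sum_{j\le k}\Delta_j. \tag{11}
$$

*Proof.* Multiplying $W_H$ by $c$ changes neither its eigenvalues $\mu_j(H)$ nor its projectors, so we may assume that (8) holds with $c=1$. Then $E_G\preceq E_H$ and $D_G\preceq D_H$. For $t\in[0,1]$ we obtain
$$
tD_H-E_H=tW_H-(1-t)E_H\preceq t\big(W_G+(A-1)D_G\big)-(1-t)E_G=tAD_G-E_G. \tag{12}
$$

*Eigenvalues.* If $\lambda_j(H)=1$, then (9) is trivial. Otherwise take $t=\lambda_j(H)$. The left side of (12) is nonnegative on a subspace of dimension $j$, so the min-max principle gives (9). The logarithm in (10) is therefore at least $-\log A$. Since $\Delta_j$ equals this logarithm plus $2\log A$, (10) follows.

*Overlaps.* Assume $\gamma_k(G)>0$, as otherwise (11) is trivial. Let $(f_j)$ be a $D_H$-orthonormal eigenbasis of $I-M_H$ and $(g_i)$ a $D_G$-orthonormal eigenbasis of $I-M_G$, both in increasing order. Define
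$$
\sigma_{ij}=(g_i^TD_Gf_j)^2,\qquad e_k=k-\sum_{i,j\le k}\sigma_{ij}.
$$
All row and column sums of $\sigma$ are at most $1$, because $\sum_i\sigma_{ij}=D_G[f_j]$ and $\sum_j\sigma_{ij}=(D_GD_H^{-1}D_G)[g_i]$.

Put $\xi=\lambda_{k+1}(G)$ and $z_j=\min\{\xi,A\lambda_j(H)\}$, so that $\lambda_j(G)\le z_j\le\xi$ for $j\le k$. Evaluate (12) at $f_j$ with $t=\xi/A$:
$$
t-\mu_j(H)\le\sum_i\sigma_{ij}(\xi-\mu_i(G))\le\sum_{i\le k}\sigma_{ij}(\xi-\lambda_i(G)).
$$
The last sum is nonnegative, so it is at least
$$
(t-\mu_j(H))_+=(\xi-z_j)/A\ge\xi-z_j-\xi\log A .
$$
Summing over $j\le k$ gives
$$
(\xi-\lambda_k(G))\,e_k\le\sum_{i\le k}\Big(1-\sum_{j\le k}\sigma_{ij}\Big)(\xi-\lambda_i(G))\le\sum_{j\le k}\big(z_j-\lambda_j(G)+\xi\log A\big).
$$
On the other hand,
$$
\Delta_j\ge\log A+\log\frac{z_j+\tau}{\lambda_j(G)+\tau}\ge\frac{\xi\log A+z_j-\lambda_j(G)}{\xi+\tau}.
$$
We conclude that
$$
\gamma_k(G)\,e_k\le\sum_{j\le k}\Delta_j. \tag{13}
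$$

*Projectors.* Put $u_j=D_H^{1/2}f_j$ and $v_j=D_G^{1/2}f_j$. Since $(\sqrt x-\sqrt y)^2\le x-y$ for $x\ge y\ge0$, we have $|u_j-v_j|^2\le1-|v_j|^2$. Also $|(I-\Pi_k(G))v_j|^2=|v_j|^2-\sum_{i\le k}\sigma_{ij}$. Hence
$$
|(I-\Pi_k(G))u_j|^2\le2\Big(1-\sum_{i\le k}\sigma_{ij}\Big).
$$
The vectors $u_1,\dots,u_k$ form an orthonormal basis of the range of $\Pi_k(H)$, so
$$
\|\Pi_k(H)-\Pi_k(G)\|_F^2=2\sum_{j\le k}|(I-\Pi_k(G))u_j|^2. \tag{14}
$$
This is at most $4e_k$, and (13) gives (11). ∎

### 3.3 Multiscale Laplacian Eigenspace Stability

We now treat arbitrary collapses, which need not be steps. Good scales are selected by a covering argument for a monotone function, an idea used by Bourgain to find regular Bohr sets [3].

**Theorem 1.** Fix $\rho>0$ with $\rho\ge R_0$, an index $1\le k<|X|$, and $\delta,\tau\in(0,1]$. Put $\Gamma=\kappa+\log(1/\tau)$. There is a set $Z\subset[\rho,2\rho]$ of Lebesgue measure at most $\delta\rho$ such that the following holds for every $r_1\in[\rho,2\rho]$ and every level $H=(p,r_0)$ with $r_0\ge r_1$ and $d_\infty(p,\mathrm{id})\le h$. Write $\epsilon=(r_0-r_1+h)/r_0$.

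(i) The random walk matrices satisfy
$$
\sum_am(a)\sum_b|M_H(a,b)-M_{r_1}(a,b)|\le2\kappa\epsilon .
$$

(ii) If $r_0-4h\ge\max\{R_0,r_0/2\}$, then for every $j$,
$$
(1-4h/r_0)^\kappa\,\lambda_j(r_0-4h)\le\lambda_j(H)\le(1+4h/r_0)^\kappa\,\lambda_j(r_0+4h).
$$

(iii) If $r_1\notin Z$, then, with the absolute constant $C=480$,
$$
\Big|\log\frac{\lambda_k(H)+\tau}{\lambda_k(r_1)+\tau}\Big|\le\frac{C\,\Gamma}{\delta}\,\epsilon,\qquad
\gamma_k(r_1)\,\|\Pi_k(H)-\Pi_k(r_1)\|_F^2\le\frac{16\,C\,k\,\Gamma}{\delta}\,\epsilon. \tag{15}
$$

*Proof.* (i) If $\epsilon\le1/4$, then $r_0+2h\le2r_1$, and (5) applies with $\eta\le2\epsilon$. Otherwise the left side is at most $2\le2\kappa\epsilon$.

(ii) Apply (9) to the steps $(r_0-4h)\to H\to(r_0+4h)$.

(iii) On $[\rho,2\rho]$ define
$$
F(r)=\sum_{j\le k}\phi_j(r)+k\phi_k(r)+k\phi_{k+1}(r).
$$
By (10), $F$ is nondecreasing. Its total increase is at most $3k\big(2\kappa\log2+\log(1+1/\tau)\big)\le6k\Gamma$.

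Put $S=24k\Gamma/(\delta\rho)$. Let $Z_0$ be the union of all open intervals $(x,y)\subset[\rho,2\rho]$ with $F(y)-F(x)>S(y-x)$. A compact subset of $Z_0$ is covered by finitely many such intervals, and a minimal subcover splits into two families of disjoint intervals. Hence $|Z_0|\le12k\Gamma/S=\delta\rho/2$. Let $Z$ consist of $Z_0$ and the two end intervals of $[\rho,2\rho]$ of length $\delta\rho/4$.

Fix $r_1\notin Z$. The left sides of (15) never exceed $\Gamma$ and $2k$ respectively, and they vanish if $\epsilon=0$. We may therefore assume $0<\epsilon\le\delta/40$. Put $r_\pm=r_1\pm4\epsilon r_0$. Since $r_0\le r_1/(1-\epsilon)$, we have $4\epsilon r_0\le10\epsilon\rho\le\delta\rho/4$, so $r_\pm\in[\rho,2\rho]$. Moreover $r_-+4h\le r_0\le r_+-4h$. Thus $H$ is admissible, and
$$
r_-\to H\to r_+,\qquad r_-\to r_1\to r_+ .
$$
Let $\omega_j=\phi_j(r_+)-\phi_j(r_-)$. Because $r_1\notin Z_0$,
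$$
\sum_{j\le k}\omega_j+k\omega_k+k\omega_{k+1}\le20\epsilon\rho S=Ck\Gamma\epsilon/\delta. \tag{16}
$$

Compare $H$ with $r_1$ by (10), once through $r_-$ and once through $r_+$. The two resulting bounds sum to $2\omega_k$. So the first quantity in (15) is at most $\omega_k$, and (16) proves the first inequality.

Next, $\phi_j(H)$ and $\phi_j(r_1)$ are at most $\phi_j(r_+)$. Applying (11) to both steps out of $r_-$ gives
$$
\gamma_k(r_-)\,\|\Pi_k(H)-\Pi_k(r_1)\|_F^2\le16\sum_{j\le k}\omega_j .
$$
We have $\gamma_k=1-e^{-x}$ with $x=\log(\lambda_{k+1}+\tau)-\log(\lambda_k+\tau)\ge0$. Hence (10) yields $\gamma_k(r_1)\le\gamma_k(r_-)+\omega_k+\omega_{k+1}$. The second quantity in (15) is therefore at most $16\sum_{j\le k}\omega_j+2k(\omega_k+\omega_{k+1})$, and (16) finishes the proof. ∎

**Remark 2.** Taking $\tau$ comparable to the eigenvalues of interest turns (15) into a relative estimate. A cluster of eigenvalues with indices $l+1,\dots,k$ has projector $\Pi_k-\Pi_l$, so it is covered by applying the theorem twice. For $m_0>0$, the first inequality in (7) and the bound $D_{r_1}(a,a)\ge m(a)m_0K(R/R_0)$ also give
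$$
\max_a\sum_b|M_H(a,b)-M_{r_1}(a,b)|\le\frac{4L\epsilon}{m_0K(R/R_0)}.
$$
This is a corrected form of (1) in a stronger norm.

Since the potentials telescope, a whole tower is controlled with no exceptional set.

**Theorem 2.** Let $G_0\to\cdots\to G_n$ be a tower with resolutions $s_0\le\dots\le s_n$, and put $V=2\kappa\log(s_n/s_0)+\log(1+1/\tau)$. For $1\le k<|X|$,
$$
\sum_{i<n}\Big|\log\frac{\lambda_k(G_{i+1})+\tau}{\lambda_k(G_i)+\tau}\Big|\le V,\qquad
\sum_{i<n}\gamma_k(G_i)\,\|\Pi_k(G_{i+1})-\Pi_k(G_i)\|_F^2\le4kV .
$$

*Proof.* Sum (10) and (11), and use $\phi_j(G_n)-\phi_j(G_0)\le V$. ∎

The second cascade of [12, Alg. 2] projects each cluster of coarse eigenvectors onto the matching fine cluster. Fix $0\le l<k<|X|$, and let $U_i$ be the span of eigenvectors $l+1,\dots,k$ of $I-M_{G_i}$, with the inner product given by $D_{G_i}$. With these inner products, one cascade step is the $D_{G_i}$-orthogonal projection $T_i:U_{i+1}\to U_i$.

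**Corollary 1.** In the setting of Theorem 2, suppose that $\gamma_k(G_i)\ge\gamma>0$ for all $i$, and likewise for $\gamma_l$ if $l>0$. After discarding at most $4kV/\gamma$ indices, the remaining maps $T_i$ are invertible, and the product of their condition numbers is at most $4^{kV/\gamma}$, regardless of $n$.

*Proof.* Fix a step and use the normalization and notation of Proposition 3.5, with $e_0=0$. The projection is a contraction because $D_G\preceq D_H$. The union of the first $l$ rows and first $l$ columns of $\sigma$ has sum at most $2l-(l-e_l)=l+e_l$. Hence the squared Frobenius norm of the projection is at least $(k-l)-x$, where $x=e_k+e_l\ge0$. All its squared singular values therefore lie in $[1-x,1]$.

By (13), the values of $x$ over all steps sum to at most $2kV/\gamma$. So at most $4kV/\gamma$ steps have $x>1/2$. Every other step has condition number at most $(1-x)^{-1/2}\le2^x$. ∎

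### 3.4 Flatter Kernels and Overlapping Neighborhoods

The packing number can be exponential in the dimension. A kernel that vanishes to high order removes this cost.

**Proposition 3.6.** If $K(t)=(1-t)_+^\alpha$ with $\alpha\ge1$, then Propositions 3.3 and 3.5, Theorem 1(ii)–(iii), Theorem 2 and Corollary 1 hold with $\kappa=3\beta\alpha N^{1/\alpha}$.

*Proof.* The later results use only (8) and $\kappa\ge2$, so it suffices to prove (8). Take $c=(s/r)^\alpha$. With $u,v$ as before, $r-u\le s-v\le r-u+\frac32(s-r)$. Therefore
$$
K_G^{1/\alpha}\le(cK_H)^{1/\alpha}\le K_G^{1/\alpha}+\tfrac{3(s-r)}{2r}\chi .
$$
Let $\nu=m|f|$. Minkowski's inequality in $L^\alpha(\nu\otimes\nu)$ and (3), with $K(1/2)=2^{-\alpha}$, give $cK_H[\nu]\le A_0K_G[\nu]$, where
$$
A_0=\big(1+3N^{1/\alpha}(s/r-1)\big)^\alpha\le(s/r)^{3\alpha N^{1/\alpha}} .
$$
The $(a,b)$ entry of $cW_H-W_G$ lies between $0$ and $m(a)m(b)(cK_H-K_G)(a,b)$. So (6) gives
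$$
(cW_H-W_G)[f]\le\beta(A_0-1)D_G[f]\le(A_0^\beta-1)D_G[f]. \qquad∎
$$

The choice $\alpha=\max\{1,\log N\}$ gives $\kappa\le3e\beta\max\{1,\log N\}$. This is linear in the dimension of a normed space, and it is $O(\beta\log|X|)$ for collapses in an arbitrary metric space.

Finally, we show what regularity of the masses adds. The hypothesis below is a form of the ball intersection condition of [4]. The proof combines their use of intermediate points with relative perturbation theory (see [9]).

**Theorem 3.** Let $G=r_1$ be admissible, and let $H$ and $\epsilon$ be as in Theorem 1. Suppose that
$$
m\big(B(a,\tfrac32r_1)\big)\le\Lambda\,J(a,b)\quad\text{whenever }d(a,b)<\tfrac32r_1,
$$
where $J(a,b)=\sum_zm(z)\min\{K_G(a,z),K_G(z,b)\}$. If $\theta=8\beta\Lambda L\epsilon\le1/2$, then for all $1\le k<|X|$ and all $\tau\in(0,1]$,
$$
|\lambda_k(H)-\lambda_k(G)|\le4\theta\lambda_k(G),\qquad \gamma_k(G)\,\|\Pi_k(H)-\Pi_k(G)\|_F\le12\sqrt k\,\theta .
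$$

*Proof.* Since $\beta,\Lambda,L\ge1$, we have $\epsilon\le1/16$ and $r_0+2h\le\frac32r_1$. Average the inequality
$$
(f(a)-f(b))^2\le2(f(a)-f(z))^2+2(f(z)-f(b))^2
$$
over $z$, with the weights defining $J(a,b)$. By hypothesis, the sum of $m(b)/J(a,b)$ over $b\in X\cap B(a,\frac32r_1)$ is at most $\Lambda$. By symmetry it follows that
$$
\sum_{d(a,b)<3r_1/2}m(a)m(b)(f(a)-f(b))^2\le8\Lambda E_G[f].
$$
Put $E'=E_H-E_G$ and $D'=D_H-D_G$. Lemma 3.1 now gives $|E'[f]|\le\theta E_G[f]$. Together with the hypothesis for $a=b$, it also gives $|D'[f]|\le\theta D_G[f]$. The min-max principle yields $|\mu_j(H)-\mu_j(G)|\le4\theta\mu_j(G)$, and hence the first claim.

Put $\gamma=\gamma_k(G)$. We may assume $0<\theta\le\gamma/8$, since the projectors differ by at most $\sqrt{2k}$. Take bases $f_j,g_i$ and vectors $u_j,v_j$ as in Proposition 3.5, without rescaling. For $j\le k<i$ we have $\mu_j(H)\le(1-\gamma/2)\mu_i(G)$, and the eigenvalue equations give
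$$
(\mu_j(H)-\mu_i(G))\,g_i^TD_Gf_j=g_i^TE'f_j-\mu_j(H)\,g_i^TD'f_j .
$$
Consequently
$$
|g_i^TD_Gf_j|\le\frac2\gamma\Big(\frac{|g_i^TE'f_j|}{\mu_i(G)}+|g_i^TD'f_j|\Big).
$$
Bessel's inequality for the forms $E_G$ and $D_G$ yields
$$
\sum_{i>k}\frac{(g_i^TE'f_j)^2}{\mu_i(G)^2}\le\frac{\theta^2E_G[f_j]}{\mu_{k+1}(G)}\le2\theta^2,\qquad
\sum_{i>k}(g_i^TD'f_j)^2\le\theta^2D_G[f_j]\le2\theta^2 .
$$
Thus $|(I-\Pi_k(G))v_j|\le4\sqrt2\,\theta/\gamma$. The bound on $D'$ gives $|u_j-v_j|\le\theta$. So $|(I-\Pi_k(G))u_j|\le7\theta/\gamma$, and (14) concludes the proof. ∎

## 4 Sharpness Results

### 4.1 Exceptional Scales

**Example 1.** Let $K(t)=(1-t)_+$ and $X=\{0,1,5,6\}\subset\mathbb R$, with $m(0)=m(1)=m_0$ and $m(5)=m(6)=\frac12-m_0$. Then $R=1$. Take $R_0=2$, no collapse, and $2\le r_1\le4<r_0<5$. We have $M_{r_1}(1,5)=0$, whereas
$$
M_{r_0}(1,5)=\frac{(\frac12-m_0)(r_0-4)}{(\frac12-m_0)(r_0-4)+m_0(r_0-1)}\longrightarrow1\quad\text{as }m_0\to0 .
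$$
The right side of (1) is $4\epsilon$, so (1) fails when $r_0-r_1$ and $h$ are small. For $r_1=4$ and $r_0=4+m_0$ the entry tends to $1/7$, so the factor $1/m_0$ in Remark 2 is necessary.

The spectrum jumps as well. The graph at $r_1$ is disconnected, so $\lambda_2(r_1)=0$. For fixed $r_0$, the matrix $M_{r_0}$ tends to a block triangular matrix with eigenvalues $1,\ 1/(2r_0-1),\ 0,\ 0$. Hence $\lambda_2(r_0)>6/7$ for small $m_0$.

Now take $\rho=3$, $\delta\le1/8$ and $r_0=4+\delta$. Any set of measure at most $\delta\rho$ misses some $r_1\in[4-4\delta,4]$. There $\epsilon\le\frac54\delta$, while the first quantity in (15) exceeds $\log(1+\frac6{7\tau})$. So an exceptional set is needed, and the factor $\log(1/\tau)/\delta$ has the correct order.

### 4.2 The Square Root

**Example 2.** Let $K(t)=(1-t)_+$, $m_0=0$, $\tau=1$ and $n\ge10$. Place mass $1/n$ at each of $1/n,2/n,\dots,1\in\mathbb R$, and mass $w$ at $11$. Normalizing the total mass has no effect when $m_0=0$. For $r\in[10,10.4]$, let $Y_r$ be the set of grid points $x\le11-r$, so that $|Y_r|\ge n/2$.

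As $w\to\infty$, the matrix $D_r^{-1/2}W_rD_r^{-1/2}$ tends to a block diagonal matrix. Its blocks are $1$ at the point $11$, zero on the grid points outside $Y_r$, and a block on $Y_r$ with entries in $[\frac9{10n},\frac{10}{9n}]$. The last block has top eigenvalue at least $0.45$. Its other eigenvalues are at most $1/9$, by comparison with the constant matrix $1/n$. So $\gamma_2(r)>1/6$ in the limit. Any two entries of the block's unit Perron vector have ratio at least $0.81$, so each has square at least $0.65/n$.

For $r_1\in[10,10.3]$ take $r_0=r_1+1/n$ and $h=0$, so that $\epsilon\le1/(10n)$. Some grid point lies in $Y_{r_1}\setminus Y_{r_0}$. Applying both limiting projectors to its coordinate vector gives
$$
\lim_{w\to\infty}\gamma_2(r_1)\,\|\Pi_2(r_0)-\Pi_2(r_1)\|_F^2\ge\frac{0.65}{6n}>\epsilon .
$$
For large $w$, the quantity under the limit therefore exceeds $\epsilon$ on a set of $r_1$ of measure at least $0.2$. With $\rho=10$ and $\delta=0.01$, no exceptional set covers it. Since $N\le13$ and $n$ is arbitrary, $\epsilon$ cannot be replaced by $o(\epsilon)$ in the projector bound of (15), even on the real line.

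### 4.3 The Packing Number

**Example 3.** Let $K(t)=(1-t)_+^\alpha$, $m_0=0$ and $n-1\ge12^\alpha$. Take two stars, each with $n$ leaves at distance $1/2$ from its hub. Join the hubs by an edge of length $3/4$, and let $\mathbb X=X$ be the vertex set with the path metric. Leaves have mass $1$ and hubs have mass $w$.

For $r\in[1,5/4]$ put $t=1-1/r$. The only edge between the stars joins the hubs and has weight $w^2((1+3t)/4)^\alpha$. As $w\to0$, the total degree of each star tends to $v=n(1+(n-1)t^\alpha)$. We claim that
$$
\lambda_2(r)/w^2\longrightarrow2\big((1+3t)/4\big)^\alpha/v .
$$
The test function equal to $\pm1$ on the two stars gives the upper bound. Conversely, a normalized eigenvector has energy $O(w^2)$, while hub-leaf weights have order $w$. Its values on the two stars therefore tend to $\pm(2v)^{-1/2}$, and the edge between the hubs gives the lower bound.

Suppose (9) holds for all $w$ with exponent $\kappa'$. Then $r^{\kappa'}$ times the limit above is nondecreasing. Taking the logarithmic derivative at $t=(n-1)^{-1/\alpha}\le1/12$ gives
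$$
\kappa'\ge\alpha(1-t)\Big(\frac1{2t}-3\Big)\ge\frac\alpha{5t}\ge\frac{\alpha N^{1/\alpha}}{15},
$$
because $N\le2n+2\le3(n-1)$. In this range, the exponent that Proposition 3.6 gives for (9) is optimal up to an absolute constant.

## 5 Discussion and Conclusion

For arbitrary masses, neither the entries of the random walk matrix nor its spectrum are uniformly stable at a prescribed scale. They are stable in aggregate: rows are close on average, eigenvalues and separated eigenspaces are close at most scales, and the distortion along a tower has a bound independent of its number of levels. The reason is inequality (12). Up to a small error, any increase in the degree form is matched by an increase in the Dirichlet energy.

Some questions remain. Our argument uses the Lipschitz property of $K$, so it does not cover the indicator kernel of [4]. Example 3 shows that the dependence on $N$ is sharp for a single step, but it may be improvable in (15). Finally, Corollary 1 bounds the conditioning of a cascade, but not how the resulting basis within a cluster depends on the intermediate levels. Such a bound would be a further step toward the persistent Laplacian eigenspaces proposed in [12].
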